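\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\LLL}{\mathrm{LLL}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title{Hitting Times of Log-Linear and Metropolis Learning:\\ A Comparison Uniform in Payoffs and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Log-Linear Learning (LLL) and Metropolis Learning (ML) share their stationary distribution in potential games, so only transient behavior can separate them. Jaleel and Shamma proved that the exit and mixing heights of a common cycle are at least as large under LLL as under ML, and concluded that LLL leaves sets of states more slowly. We show that their inequalities are always equalities and that the comparison of the actual times goes the other way. Our main result is that, from every initial state, the expected time for LLL to reach any target set is at most a constant times that for ML. The constant depends on neither the payoffs nor the noise level, and no such bound holds with the rules exchanged. For $n$ players with $m$ actions each, the logarithm of the best constant is of order $m^{n-1}\ln m$, and for fixed $n$ we determine it asymptotically. For a non-trivial cycle, we compute the small-noise limit of the ratio of the LLL exit time to the ML exit time, which always lies in $[1/m,1-1/m]$.
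\end{abstract}

\section{Introduction}
Noisy learning rules such as Log-Linear Learning (LLL) select the maximizers of the potential in a potential game \cite{Blume,MS}. The selection is expressed through stochastic stability \cite{Young}, which is a property of the stationary distribution. Since stationarity can take very long to set in, a designer also needs to know how fast a rule reaches a desired set from the state in which the system starts. General bounds on the convergence time of LLL are given in \cite{Auletta} and \cite{Maddux}, but upper bounds for individual rules do not tell which of two rules is faster in a given game.

Jaleel and Shamma \cite{JS} raised this question for LLL and Metropolis Learning (ML), and studied it through the cycle decomposition of Markov chains with rare transitions \cite{FW,Trouve,Catoni}. Their main comparison (Theorems VII.3 and VII.4 of the arXiv version, to which we refer throughout) concerns a set $\Pi$ that is a cycle for both rules. It states that the mixing and exit heights satisfy
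\begin{equation}\label{eq:JS}
H_m^{\LLL}(\Pi)\ge H_m^{\ML}(\Pi),\qquad H_e^{\LLL}(\Pi)\ge H_e^{\ML}(\Pi).
\end{equation}
They extend the second inequality to all sets and interpret it as saying that exit always takes longer under LLL. A height, however, is only an exponential rate, taken at vanishing noise and from the worst initial state.

In the Monte Carlo literature, LLL is the random-scan Gibbs sampler and ML is a Metropolis-within-Gibbs sampler. Liu's analysis of the independence sampler \cite{Liu}, combined with the comparison theorem of Qin, Ju, and Wang \cite{QJW}, shows that their Dirichlet forms agree within a factor $m$, the largest number of actions of a player. This is the strongest general comparison that we know of; see also \cite{ARZ} for conductances. Inequalities between Dirichlet forms control spectral gaps, capacities, and hitting times from a stationary start (see, e.g., \cite{AF} and \cite{CH}). They do not control the hitting time from a given state, as Section~\ref{sec:motivation} shows. Perturbation bounds such as those of \cite{OC} and \cite{SV} do not apply either. They need bounded ratios between transition probabilities, and for LLL and ML these ratios can be exponentially small.

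We prove a comparison that holds state by state. For every potential game with set of action profiles $\mc A$, every noise level, every initial profile $a$, and every nonempty target set $B$,
\begin{equation}\label{eq:intro}
\E_a^{\LLL}\tau_B\le K\,\E_a^{\ML}\tau_B,\qquad K=\min\big\{(nm)^{s},\ m^{4|\mc A|/m}\big\}.
\end{equation}
Here $n$ is the number of players and $s$ is the length of a longest chordless path of unilateral deviations. The target may be the set of Nash equilibria or the set of potential maximizers. The constant is large, and we show that for general targets it has to be. The proof expands a hitting probability over chordless paths, in the spirit of loop erasure \cite{Lawler}, and compares the two rules one factor at a time.

\noindent{\it Contributions}
\begin{itemize}
\item We prove (\ref{eq:intro}), and the same bound for the expected time spent at each profile and for the probability of entering $B$ at each profile (Theorem~\ref{thm:main}). A $2\times3$ game shows that no reverse bound exists.
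\item We show that the exponent $4|\mc A|/m$ is optimal up to an absolute factor, and that the exponent $s$ is asymptotically exact for every fixed $n\ge2$ (Theorem~\ref{thm:sharp}).
\item We sharpen (\ref{eq:JS}) to equalities and remove its hypothesis, since the two rules always have the same cycles (Theorem~\ref{thm:cycles}). This step needs only the known comparison of Dirichlet forms.
\item We compute the limiting ratio of the exit times from any non-trivial cycle. It always favors LLL (Theorem~\ref{thm:ratio}).
\item We extend the bound and the equality of heights to all reversible rules that play a best response with probability bounded away from zero (Corollary~\ref{cor:general}).
\end{itemize}

\section{Background}
\subsection{Game Theory}
There are $n$ players. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$ and a utility $U_i$ on $\mc A=A_1\times\dots\times A_n$. We put $m=\max_i|A_i|$. A \emph{line} of player $i$ is a set of the form $\ell=A_i\times\{a_{-i}\}$. Each profile lies on $n$ lines, and two distinct lines share at most one profile. Two distinct profiles are \emph{neighbors} if they lie on a common line, and $N(x)$ is the set of neighbors of $x$. For $D\subset\mc A$, we write $\partial D$ for the set of profiles outside $D$ that have a neighbor in $D$, and $D-x$ for $D\setminus\{x\}$.

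The game is a \emph{potential game} with potential $\phi:\mc A\to\mathbb R$ if $U_i-\phi$ is constant on every line of player $i$, for all $i$. Every function $\phi$ is the potential of the game $U_i=\phi$. Ties in $\phi$ are allowed. For a noise level $T>0$, let
\[
w(x)=e^{\phi(x)/T},\qquad w(D)=\sum_{x\in D}w(x).
\]

\begin{definition}
A \emph{chordless path} of length $k$ is a sequence of distinct profiles $(y_0,\dots,y_k)$ in which $y_i$ and $y_j$ are neighbors if and only if $|i-j|=1$. The largest length of a chordless path in $\mc A$ is denoted by $s$.
\end{definition}
A line contains at most two profiles of a chordless path. The lines of a player with $m$ actions partition $\mc A$ into $|\mc A|/m$ sets, so
\begin{equation}\label{eq:s}
s+1\le 2|\mc A|/m.
\end{equation}

\subsection{Markov Chains}
Let $(X_t)$ be an irreducible chain on $\mc A$ whose transition matrix satisfies detailed balance, $w(x)P(x,y)=w(y)P(y,x)$. Let $\tau_B=\min\{t\ge0:X_t\in B\}$. For $D\subsetneq\mc A$ and $x,y\in D$, define
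\[
G_D(x,y)=\E_x\sum_{0\le t<\tau_{D^c}}\mathbf 1\{X_t=y\},\qquad
h_D(x,y)=\PP_x(\tau_y<\tau_{D^c}).
\]
Both are set to zero if $x$ or $y$ is outside $D$. The strong Markov property and detailed balance give
\begin{equation}\label{eq:green}
G_D(x,y)=h_D(x,y)G_D(y,y),\qquad w(x)G_D(x,y)=w(y)G_D(y,x),\qquad \E_x\tau_{D^c}=\sum_{y\in D}G_D(x,y).
\end{equation}
The Dirichlet form of the chain is $\mc E(f)=\sum_{\{x,y\}}w(x)P(x,y)(f(x)-f(y))^2$, where the sum is over unordered pairs. The Dirichlet principle \cite{AF,BdH} states that, for $x\in D$,
\begin{equation}\label{eq:DP}
\frac{w(x)}{G_D(x,x)}=\min\{\mc E(f): f(x)=1,\ f=0\text{ on }D^c\}.
\end{equation}

\section{Stochastic Learning Dynamics}
Under both rules, one player is drawn uniformly at random at each time and only that player may change action. Superscripts indicate the rule.

\subsection{Log-Linear Learning}
The selected player draws an action with probability proportional to $e^{U_i/T}$. For distinct $x,y$ on a line $\ell$,
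\begin{equation}\label{eq:PL}
P^{\LLL}(x,y)=\frac{w(y)}{n\,w(\ell)}.
\end{equation}

\subsection{Metropolis Learning}
The selected player draws a trial action uniformly from $A_i$. It is accepted if it does not lower $U_i$, and with probability $e^{-\Delta/T}$ if it lowers $U_i$ by $\Delta$. For distinct $x,y$ on a line $\ell$,
\begin{equation}\label{eq:PM}
P^{\ML}(x,y)=\frac1{n|\ell|}\min\Big\{1,\frac{w(y)}{w(x)}\Big\}.
\end{equation}

Both chains are irreducible and satisfy detailed balance with respect to $w$. The following lemma is known, being a consequence of \cite{Liu} and \cite[Theorem 2]{QJW}. We include a direct proof.

\begin{lem}\label{lem:forms}
For every $f$, $\mc E^{\ML}(f)\le\mc E^{\LLL}(f)\le m\,\mc E^{\ML}(f)$. Consequently, for $x\in D\subsetneq\mc A$,
\begin{equation}\label{eq:diag}
G^{\LLL}_D(x,x)\le G^{\ML}_D(x,x)\le m\,G_D^{\LLL}(x,x).
\end{equation}
\end{lem}
\begin{proof}
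It suffices to compare the contributions $\mc E_\ell$ of the pairs in one line $\ell$. Let $Q(t)=\sum_{x\in\ell}w(x)(f(x)-t)^2$. The variance identity gives $n\mc E_\ell^{\LLL}(f)=\min_tQ(t)$, while
\[
n\mc E^{\ML}_\ell(f)=\frac1{|\ell|}\sum_{\{x,y\}\subset\ell}\min\{w(x),w(y)\}(f(x)-f(y))^2 .
\]
Let $x^*$ maximize $w$ on $\ell$. Keeping only the pairs that contain $x^*$ gives $n\mc E_\ell^{\ML}(f)\ge Q(f(x^*))/m$, which proves the second inequality. For the first, let $\ell_u=\{x\in\ell:w(x)>u\}$. For every $t$,
\[
n\mc E^{\ML}_\ell(f)=\frac1{|\ell|}\int_0^\infty\sum_{\{x,y\}\subset\ell_u}(f(x)-f(y))^2\,du
\le\int_0^\infty\frac{|\ell_u|}{|\ell|}\sum_{x\in\ell_u}(f(x)-t)^2\,du\le Q(t).
\]
Finally, (\ref{eq:diag}) follows from (\ref{eq:DP}).
\end{proof}

\section{Motivation: A Two-Player Game}\label{sec:motivation}
Consider the game in which the row player and the column player both receive
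\[
\phi=\begin{pmatrix}0&0&2\\-2&1&-2\end{pmatrix}.
\]
The players start at $a=(1,1)$, and the target is the potential maximizer $a^*=(1,3)$.

Under ML, the first two moves are $a\to(1,2)\to(2,2)$ with probability $\frac16\cdot\frac14$. The chain leaves $(2,2)$ with probability at most $e^{-1/T}$ per step. Hence
\[
\E^{\ML}_a\tau_{a^*}\ge e^{1/T}/24 .
\]

Under LLL, the routes $(2,1)\to(2,2)\to(1,2)\to a^*$, $(2,3)\to a^*$, and $a\to a^*$ show that $a^*$ is reached from any profile within three steps with probability at least $e^{-1/T}/144$. Every expected hitting time of $a^*$ is therefore at most $432e^{1/T}$. From $a$, the chain moves to $\{(1,2),(2,1)\}$ with probability at most $e^{-2/T}$, and it stays at $a$ with probability tending to $1/2$. Conditioning on the first step gives
\[
\E_a^{\LLL}\tau_{a^*}=\frac{1+O(e^{-1/T})}{1-P^{\LLL}(a,a)}\longrightarrow2\qquad\text{as }T\to0.
\]

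Thus ML can take exponentially longer than LLL to leave a set, here $\mc A-a^*$. The example also shows that comparable Dirichlet forms do not imply comparable hitting times from a given state. In particular, Lemma~\ref{lem:forms} does not by itself exclude a game in which the roles of the two rules are exchanged. We will prove that there is no such game.

\section{Cycle Decomposition}
We use the probabilistic description of cycles and heights. For chains with rare transitions, which include LLL and ML \cite{JS}, the limit below exists, and the cycles and their heights are those returned by the cycle decomposition algorithm \cite{Trouve,Catoni}.

\begin{definition}\label{def:cycle}
Singletons and $\mc A$ are \emph{cycles}. Any other nonempty set $\Pi$ is a cycle if there is $c>0$ such that $1-h_\Pi(x,y)\le e^{-c/T}$ for all $x,y\in\Pi$ and all small $T$. The \emph{exit height} of a nonempty set $D\subsetneq\mc A$ is
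\[
H_e(D)=\lim_{T\to0}T\ln\max_{x\in D}\E_x\tau_{D^c}.
\]
The \emph{mixing height} $H_m(\Pi)$ of a cycle is the largest exit height of a maximal proper subcycle, and is zero for a singleton. A cycle $\Pi\ne\mc A$ is \emph{non-trivial} if $H_e(\Pi)>0$.
\end{definition}

For Metropolis chains these objects are known explicitly \cite[Theorem 4.11]{CNS}. The non-trivial cycles are the connected sets $\Pi\ne\mc A$ with $\min_\Pi\phi>\max_{\partial\Pi}\phi$, and they satisfy
\begin{equation}\label{eq:heights}
H_e(\Pi)=\max_\Pi\phi-\max_{\partial\Pi}\phi,\qquad H_m(\Pi)=\max_\Pi\phi-\min_\Pi\phi.
\end{equation}

\section{Comparative Analysis of ML and LLL}
We first compare hitting times at an arbitrary noise level. We then turn to cycles at small noise, and finally to other learning rules.

\subsection{Hitting Time Analysis}
The main theorem rests on two propositions. The first compares the probabilities of reaching a neighbor. For $x\in D$, let $d_D(x)\le n$ be the number of lines through $x$ that meet $D-x$.

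\begin{prop}\label{prop:local}
If $x$ and $y$ are neighbors in $D\subsetneq\mc A$, then
\[
h_D^{\LLL}(x,y)\le m\max\{d_D(x),d_D(y)\}\,h_D^{\ML}(x,y).
\]
\end{prop}
\begin{proof}
We split a trajectory either at its last visit to $x$ before $\tau_y$, or at time $\tau_y-1$. For both rules this gives
\begin{align}
h_D(x,y)&=G_{D-y}(x,x)\sum_{z\in D-x}P(x,z)\,h_{D-x}(z,y),\label{eq:split1}\\
h_D(x,y)&=\sum_{z\in D-y}G_{D-y}(x,z)P(z,y)=\frac{w(y)}{w(x)}\sum_{z\in D-y}P(y,z)\,G_{D-y}(z,x).\label{eq:split2}
\end{align}
The last equality uses detailed balance and (\ref{eq:green}). Each line through a profile is selected with probability $1/n$, so $\sum_{z\in D-v}P(v,z)\le d_D(v)/n$ for $v\in D$. Using $h_{D-x}\le1$ in (\ref{eq:split1}) and $G_{D-y}(z,x)\le G_{D-y}(x,x)$ in (\ref{eq:split2}), we obtain
\[
h_D^{\LLL}(x,y)\le G^{\LLL}_{D-y}(x,x)\,\frac{\max\{d_D(x),d_D(y)\}}{n}\,\min\Big\{1,\frac{w(y)}{w(x)}\Big\}.
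\]
For ML, we keep only the term $z=y$ in (\ref{eq:split1}). By (\ref{eq:PM}),
\[
h_D^{\ML}(x,y)\ge G^{\ML}_{D-y}(x,x)\,\frac1{nm}\,\min\Big\{1,\frac{w(y)}{w(x)}\Big\}.
\]
The first inequality in (\ref{eq:diag}) completes the proof.
\end{proof}

The asymmetry between the rules enters here. Up to a factor $m$, ML gives \emph{every} move the largest probability that detailed balance and uniform selection of players allow. LLL has no such property.

The second proposition expresses every hitting probability through hitting probabilities of neighbors. For a chordless path $\omega=(y_0,\dots,y_k)$ in $D$, define
\begin{equation}\label{eq:R}
R_0=D-y_0,\qquad R_{j+1}=R_j\setminus N(y_j),\qquad D_j=R_j\cup\{y_j\}.
\end{equation}
These sets depend on $\omega$ but not on the rule.

\begin{prop}\label{prop:expansion}
For both rules and all distinct $a,b\in D\subsetneq\mc A$,
\begin{equation}\label{eq:expansion}
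h_D(a,b)=\sum_{\omega}\ \prod_{j=0}^{k-1}h_{D_j}(y_{j+1},y_j),
\end{equation}
where the sum is over the chordless paths $\omega=(y_0,\dots,y_k)$ in $D$, of any length, with $y_0=b$ and $y_k=a$.
\end{prop}
\begin{proof}
Let $(y_0,\dots,y_j)$ be a chordless path in $D$ with $y_0=b$ and $y_j\ne a$. The profiles that extend it to a longer chordless path in $D$ are exactly those of $R_j\cap N(y_j)$. A trajectory that goes from $a$ to $y_j$ inside $D_j$ must first visit $N(y_j)$. Its first such visit, possibly at time zero, is to some $z\in R_j\cap N(y_j)$, and all of its earlier states lie in $R_{j+1}$. By the strong Markov property,
\[
h_{D_j}(a,y_j)=\sum_{z\in R_j\cap N(y_j)}h_{R_{j+1}\cup\{z\}}(a,z)\,h_{D_j}(z,y_j).
\]
This also holds when $a\notin D_j$, since both sides then vanish. With $y_{j+1}=z$, the first factor is $h_{D_{j+1}}(a,y_{j+1})$, so the identity can be iterated from $j=0$. Each branch ends within $s$ steps. Either it reaches $y_k=a$, where the remaining factor is $h_{D_k}(a,a)=1$, or it has no extension and contributes zero.
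\end{proof}

\begin{thm}\label{thm:main}
Let $K=\min\{(nm)^s,\ m^{4|\mc A|/m}\}$. For every potential game, every $T>0$, and all $a,b\in D\subsetneq\mc A$,
\begin{equation}\label{eq:main}
h_D^{\LLL}(a,b)\le K\,h_D^{\ML}(a,b),\qquad G_D^{\LLL}(a,b)\le K\,G_D^{\ML}(a,b).
\end{equation}
Consequently, for every $a\in\mc A$, every nonempty $B\subset\mc A$, and every $b\in B$,
\begin{equation}\label{eq:main2}
\E_a^{\LLL}\tau_B\le K\,\E_a^{\ML}\tau_B,\qquad
\PP_a^{\LLL}(X_{\tau_B}=b)\le K\,\PP_a^{\ML}(X_{\tau_B}=b).
\end{equation}
\end{thm}
\begin{proof}
The bound on $h_D$ is trivial if $a=b$. Otherwise we compare the expansions (\ref{eq:expansion}) term by term. Fix a path $\omega$ of length $k\le s$. By Proposition~\ref{prop:local}, its term under LLL is at most $m^k\prod_{j<k}e_j$ times its term under ML, where
\[
e_j=\max\{d_{D_j}(y_j),\,d_{D_j}(y_{j+1})\}.
\]
Since $e_j\le n$, this factor is at most $(nm)^s$.

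For the other bound, we show that $e_j$ is small on average along a long path. Put $d_j=d_{D_j}(y_j)$ for $0\le j\le k$. Then $d_j\le|R_j\cap N(y_j)|$. By (\ref{eq:R}), the sets $R_j\cap N(y_j)$ are pairwise disjoint, so
\[
\sum_{j=0}^k d_j\le|\mc A|.
\]
A line through $y_{j+1}$ that does not contain $y_j$ contains no neighbor of $y_j$ other than $y_{j+1}$. If it meets $D_j-y_{j+1}$, it therefore meets $R_{j+1}$. Hence $d_{D_j}(y_{j+1})\le d_{j+1}+1$. Since $d_j\ge1$ for $j<k$, we get $e_j\le d_j+d_{j+1}$, and thus $\sum_{j<k}e_j\le2|\mc A|$. The inequality of arithmetic and geometric means gives
\[
m^k\prod_{j<k}e_j\le\Big(\frac{2m|\mc A|}{k}\Big)^k .
\]
The right side increases in $k$ on $(0,2m|\mc A|/e]$. By (\ref{eq:s}) and $m\ge2$, we have $k\le2|\mc A|/m\le2m|\mc A|/e$. The right side is therefore at most its value at $k=2|\mc A|/m$, which is $m^{4|\mc A|/m}$. This proves the bound on $h_D$.

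The bound on $G_D$ follows from $G_D(a,b)=h_D(a,b)G_D(b,b)$ and (\ref{eq:diag}). Summing it over the profiles of $D=B^c$ gives the first part of (\ref{eq:main2}). The second part is trivial if $|B|=1$, and otherwise follows from $\PP_a(X_{\tau_B}=b)=h_{B^c\cup\{b\}}(a,b)$.
\end{proof}

Since $K$ does not depend on $T$, the exponential rate of an expected hitting time is never larger under LLL than under ML. By Section~\ref{sec:motivation}, it can be strictly smaller. The additional zero cost paths of ML, noted in \cite{JS}, may lead it into traps that LLL avoids. They cannot lower the rate, because the expected time ML spends in any trap is at least $1/K$ times that of LLL.

The example needs a player with three actions. If $m=2$, then $P^{\ML}(x,y)\le P^{\LLL}(x,y)$ for $x\ne y$. For $a\ne b$ we have $G_D(a,b)=G_D(a,a)\sum_{z\in D-a}P(a,z)G_{D-a}(z,b)$. Induction on $|D|$ and (\ref{eq:diag}) then give the reverse bound $G^{\ML}_D(a,b)\le2^{|D|}G^{\LLL}_D(a,b)$.

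\subsection{Higher Order Analysis}
We now show that the cycles and their heights cannot distinguish the two rules.

\begin{thm}\label{thm:cycles}
In every potential game, LLL and ML have the same cycles. Moreover, $H_e^{\LLL}(D)=H_e^{\ML}(D)$ for every nonempty $D\subsetneq\mc A$, and $H_m^{\LLL}(\Pi)=H_m^{\ML}(\Pi)$ for every cycle $\Pi$. In particular, (\ref{eq:heights}) holds for LLL.
\end{thm}
\begin{proof}
Let $x,y$ be distinct profiles of a set $\Pi\subsetneq\mc A$. Counting separately the visits to $x$ before and after $\tau_y$ gives
\[
G_\Pi(x,x)=G_{\Pi-y}(x,x)+h_\Pi(x,y)h_\Pi(y,x)G_\Pi(x,x).
\]
Thus $G_{\Pi-y}(x,x)/G_\Pi(x,x)=1-h_\Pi(x,y)h_\Pi(y,x)$. This number lies between the maximum and the sum of $1-h_\Pi(x,y)$ and $1-h_\Pi(y,x)$. Hence $\Pi$ is a cycle if and only if all these ratios are exponentially small in $1/T$. By (\ref{eq:diag}), changing the rule changes each ratio by a factor of at most $m$, so the cycles coincide.

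Next, (\ref{eq:green}) gives
\[
\max_{x\in D}G_D(x,x)\le\max_{x\in D}\E_x\tau_{D^c}\le|D|\max_{x\in D}G_D(x,x).
\]
Together with (\ref{eq:diag}), this shows that the exit heights coincide. The mixing heights are determined by the cycles and their exit heights.
\end{proof}

The result has a simple explanation in terms of transition costs. A move from $x$ to $y$ can cost more under LLL than under ML. However, LLL can move from $x$ to a best response on the same line at no cost, and from there to $y$ at the same cost as ML. This detour, also used in \cite{Auletta}, visits no profile of lower potential than its endpoints.

Two illustrations in \cite{JS} display different decompositions for the two rules. The first is a chain that is not derived from a game, so Theorem~\ref{thm:cycles} does not apply to it. The second is a sensor game with two actions per player. In that case (\ref{eq:PL}) and (\ref{eq:PM}) have the same cost $[\phi(x)-\phi(y)]^+$, so the displayed difference cannot arise from the rules as defined.

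Since the heights agree, the prefactors decide which rule leaves a cycle first. For a non-trivial cycle $\Pi$, let $\mc G(\Pi)$ be the set of pairs $(\ell,b)$ such that the line $\ell$ meets $\Pi$, $b\in\ell\setminus\Pi$, and $\phi(b)=\max_{\partial\Pi}\phi$.

\begin{thm}\label{thm:ratio}
For every non-trivial cycle $\Pi$ and every $a\in\Pi$,
\begin{equation}\label{eq:ratio}
\lim_{T\to0}\frac{\E_a^{\LLL}\tau_{\Pi^c}}{\E_a^{\ML}\tau_{\Pi^c}}
=\frac1{|\mc G(\Pi)|}\sum_{(\ell,b)\in\mc G(\Pi)}\frac{|\ell\cap\Pi|}{|\ell|}\ \in\ \Big[\frac1m,\,1-\frac1m\Big].
\end{equation}
Both endpoints are attained.
\end{thm}
\begin{proof}
We first express the exit time as a ratio of mass to boundary flux, as is usual in metastability theory \cite{BdH}. For either rule, let $F=\sum_{y\in\Pi}w(y)P(y,\Pi^c)$. By (\ref{eq:green}) and Definition~\ref{def:cycle}, every $y\in\Pi$ satisfies
\[
G_\Pi(a,y)=\frac{w(y)}{w(a)}h_\Pi(y,a)G_\Pi(a,a)=(1+o(1))\,w(y)\frac{G_\Pi(a,a)}{w(a)}.
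\]
The chain leaves $\Pi$ almost surely, so $\sum_yG_\Pi(a,y)P(y,\Pi^c)=1$. Therefore
\begin{equation}\label{eq:flux}
\E_a\tau_{\Pi^c}=\frac{\sum_yG_\Pi(a,y)}{\sum_yG_\Pi(a,y)P(y,\Pi^c)}=(1+o(1))\frac{w(\Pi)}{F}.
\end{equation}

Since $\Pi$ is a non-trivial cycle of ML, every move out of $\Pi$ strictly lowers $\phi$. By (\ref{eq:PL}) and (\ref{eq:PM}),
\[
F^{\ML}=\frac1n\sum_{\ell}\sum_{b\in\ell\setminus\Pi}w(b)\frac{|\ell\cap\Pi|}{|\ell|},\qquad
F^{\LLL}=\frac1n\sum_{\ell}\sum_{b\in\ell\setminus\Pi}w(b)\frac{w(\ell\cap\Pi)}{w(\ell)},
\]
where $\ell$ runs over the lines that meet $\Pi$. On these lines $w(\ell\cap\Pi)/w(\ell)\to1$. The dominant terms of both sums are those indexed by $\mc G(\Pi)$, and they share the same value of $w(b)$. Hence $F^{\ML}/F^{\LLL}$ tends to the average in (\ref{eq:ratio}), and (\ref{eq:flux}) gives the limit. The range follows from $1\le|\ell\cap\Pi|\le|\ell|-1$ and $|\ell|\le m$.

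Suppose that $A_i=\{1,\dots,m\}$ for all $i$. A singleton consisting of a strict Nash equilibrium gives the value $1/m$. The cycle $\Pi=\{x:x_1\ne m\}$ of the potential $\phi=\mathbf 1_\Pi$ gives $1-1/m$.
\end{proof}

At small noise, LLL thus leaves every non-trivial cycle strictly faster than ML in expectation, from every initial state. Part of the gap comes from the trials that ML spends on the current action. If all players have $m$ actions and these trials are removed, the expected times of ML are multiplied by $(m-1)/m$ and the range becomes $[1/(m-1),1]$. Note also that time is counted in revisions, and a revision under LLL evaluates up to $m$ payoffs.

\subsection{Other Learning Dynamics}
The proofs above use few properties of LLL.

\begin{cor}\label{cor:general}
Let $l$ be a rule in which one uniformly drawn player revises at each time and detailed balance holds with respect to $w$. Suppose there is $\delta\in(0,1]$ such that, for every $T$, each line $\ell$ contains a maximizer $x^*$ of $\phi$ on $\ell$ with $P^l(x,x^*)\ge\delta/n$ for all $x\in\ell-x^*$. Then $l$ has the same cycles, exit heights, and mixing heights as ML. Moreover, (\ref{eq:main}) and (\ref{eq:main2}) hold for $l$ in place of LLL, with the constant $\delta^{-s-1}K$.
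\end{cor}
\begin{proof}
The hypothesis and detailed balance make the chain irreducible. In the notation of Lemma~\ref{lem:forms}, $n\mc E^l_\ell(f)\ge\delta Q(f(x^*))\ge\delta n\mc E^{\ML}_\ell(f)$. Detailed balance gives $w(x)P^l(x,y)\le\min\{w(x),w(y)\}/n$ for neighbors $x,y$, so $\mc E^l\le m\mc E^{\ML}$. By (\ref{eq:DP}),
\[
\delta\,G_D^l(x,x)\le G_D^{\ML}(x,x)\le m\,G^l_D(x,x).
\]
The proofs of Theorems~\ref{thm:main} and~\ref{thm:cycles} use only three facts about LLL: detailed balance, revision by one uniformly drawn player, and (\ref{eq:diag}). Replacing (\ref{eq:diag}) by the last display does not affect Theorem~\ref{thm:cycles}. In Theorem~\ref{thm:main}, it adds a factor $\delta^{-1}$ to each of the at most $s$ uses of Proposition~\ref{prop:local} along a path, and one more factor for $G_D(b,b)$.
\end{proof}

For example, binary log-linear learning \cite{MS} with a uniform trial action satisfies the hypothesis with $\delta=1/(2m)$.

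\section{Worst-Case Games}
In this section there are $n\ge2$ players with $m$ actions each. Let $K^*(n,m)$ be the supremum of $\E_a^{\LLL}\tau_B/\E_a^{\ML}\tau_B$ over all potentials, all $T>0$, all nonempty $B$, and all $a\notin B$. We bound $K^*$ from below by placing a deep trap at the end of a chordless path that LLL is much more likely to follow than ML.

We need one combinatorial result. Wojciechowski \cite{Woj} proved that there is an absolute constant $\lambda>0$ such that, for all $n,m\ge2$, the Cartesian product of $n$ complete graphs on $m$ vertices contains a chordless closed path with at least $\lambda m^{n-1}$ vertices. This product is the neighbor graph of $\mc A$. A longest such closed path has at least four vertices, and deleting one of them gives
\begin{equation}\label{eq:snake}
s\ge\lambda m^{n-1}/2 .
\end{equation}
Fix a chordless path $(x_0,\dots,x_s)$, and let $\ell_j$ be the line through $x_j$ and $x_{j+1}$. These lines are distinct, and $\ell_j$ contains no other profile of the path.

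\begin{prop}\label{prop:lower}
Suppose that $\phi$ has a unique maximizer on each $\ell_j$, and that this maximizer is $x_j$ or $x_{j+1}$. Let $\kappa_j$ be the number of neighbors $y\notin\{x_0,\dots,x_j\}$ of $x_j$ with $\phi(y)\ge\phi(x_j)$. Let $f_j$ be the number of lines through $x_j$ on which $\phi$ is constant. Then
\[
K^*(n,m)\ge\frac1m\prod_{j=0}^{s-1}r_j,\qquad\text{where } r_j=\max\Big\{1,\frac{m\kappa_j}{nm-f_j}\Big\}.
\]
\end{prop}
\begin{proof}
Replace $\phi(x_s)$ by a number $\Phi\ge1+\max\phi$. For $j<s$, this does not decrease $\kappa_j$ or change $f_j$. The maximizer on $\ell_j$ is still $x_j$ or $x_{j+1}$, and it exceeds the other values on $\ell_j$ by at least some $\gamma>0$ that is independent of $j$ and $\Phi$.

Let $E_j=\{x_0,\dots,x_j\}$ and $D=E_s$. Since the path is chordless, a trajectory from $x_0$ to $x_s$ inside $D$ makes its first visits to $x_1,\dots,x_s$ in this order. For both rules,
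\begin{equation}\label{eq:product}
G_D(x_0,x_s)=G_D(x_s,x_s)\prod_{j=0}^{s-1}G_{E_j}(x_j,x_j)\,P(x_j,x_{j+1}).
\end{equation}
With $\theta=(1+me^{-\gamma/T})^{-1}$, equations (\ref{eq:PL}) and (\ref{eq:PM}) give
\[
\frac{P^{\LLL}(x_j,x_{j+1})}{P^{\ML}(x_j,x_{j+1})}=\frac{m\max\{w(x_j),w(x_{j+1})\}}{w(\ell_j)}\ge\theta m.
\]
From $x_j$, ML leaves $E_j$ in one step with probability at least $\kappa_j/(nm)$, and LLL stays at $x_j$ with probability at least $f_j/(nm)$. Together with (\ref{eq:diag}), this gives
\[
\frac{G^{\LLL}_{E_j}(x_j,x_j)}{G^{\ML}_{E_j}(x_j,x_j)}\ge\max\Big\{\frac1m,\frac{\kappa_j}{nm-f_j}\Big\}=\frac{r_j}m .
\]
Applying (\ref{eq:diag}) also to the first factor of (\ref{eq:product}), we obtain
\[
\E_{x_0}^{\LLL}\tau_{D^c}\ge G_D^{\LLL}(x_0,x_s)\ge\frac{\theta^s}m\Big(\prod_{j<s}r_j\Big)G_D^{\ML}(x_0,x_s).
\]

Now let $\Phi\to\infty$ with $T$ fixed. Under ML, the probabilities of all moves out of $x_s$ are multiplied by a common factor that tends to zero, and the transitions from other profiles do not change. Thus $G_D^{\ML}(x_0,x_j)$ stays constant for $j<s$, while $G^{\ML}_D(x_0,x_s)\to\infty$. It follows that $G_D^{\ML}(x_0,x_s)/\E^{\ML}_{x_0}\tau_{D^c}\to1$, and so $K^*\ge\theta^sm^{-1}\prod_jr_j$. Finally, let $T\to0$.
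\end{proof}

\begin{thm}\label{thm:sharp}
There is an absolute constant $c>0$ such that, for all $n,m\ge2$,
\begin{equation}\label{eq:order}
m^{\,c\,m^{n-1}-1}\le K^*(n,m)\le m^{\,4m^{n-1}}.
\end{equation}
Moreover, for every fixed $n\ge2$,
\begin{equation}\label{eq:asym}
\ln K^*(n,m)=(1+o(1))\,s\ln m\qquad\text{as }m\to\infty.
\end{equation}
\end{thm}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:main}.

\emph{Lower bound in (\ref{eq:order}).} Let $d=n(m-1)$ be the number of neighbors of a profile, and let $c=\min\{1,\lambda\}/16$. If $d\le5$, then $m^{n-1}\le16$, and it suffices to show that $K^*\ge1$. This holds because the rules coincide when $\phi$ is constant.

If $d\ge6$, let $\phi=1$ at the profiles $x_j$ with $j$ odd and $\phi=0$ elsewhere. Proposition~\ref{prop:lower} applies. For even $j<s$ we have $\kappa_j\ge d-1$ and $f_j\ge n-2$, so
\[
r_j\ge\frac{m(d-1)}{d+2}\ge\frac{5m}8\ge m^{1/4}.
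\]
There are at least $s/2$ such indices. Hence $K^*\ge m^{s/8-1}$, and (\ref{eq:snake}) gives the claim.

\emph{Lower bound in (\ref{eq:asym}).} We construct a random potential for which almost every $r_j$ is of order $m$. Fix an integer $q\ge3$, and split $\{0,\dots,s-1\}$ into blocks of $q$ consecutive indices, the last of which may be shorter. Give each block an independent uniform color in $\{1,\dots,q\}$. Let $\chi_j$ be the color of the block containing $j$, and put $t_j=s\chi_j+j$. The $t_j$ are distinct positive integers. Define
\[
\phi(x_0)=0,\qquad\phi(x_{j+1})=t_j+\tfrac12,\qquad\phi(y)=\min\{t_j:y\in\ell_j\}\quad\text{for $y$ off the path},
\]
with $\phi(y)=0$ if $y$ lies on no $\ell_j$. The profiles of $\ell_j$ off the path have potential at most $t_j$, and $\phi(x_j)\ne\phi(x_{j+1})$. Hence Proposition~\ref{prop:lower} applies for every coloring.

Fix an index $j$ that is not the first of its block, so that $\phi(x_j)=t_j-\frac12$. For each of the $m-2$ profiles $y\in\ell_j$ off the path, let $\mc B(y)$ be the set of blocks that contain an index $i\ne j$ with $y\in\ell_i$. Then $|\mc B(y)|\le n-1$. Each block belongs to at most $q$ of the sets $\mc B(y)$, because two distinct lines meet at most once. Discard the profiles for which $\mc B(y)$ contains the block of $j$. Among the rest, a greedy choice gives at least $(m-2-q)/(nq)$ profiles whose sets $\mc B(y)$ are pairwise disjoint.

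Call one of these profiles \emph{good} if all blocks in $\mc B(y)$ have color $q$. These events are independent, and each has probability at least $q^{1-n}$. By Chebyshev's inequality, there are at least $m/(2nq^n)$ good profiles with probability $1-o(1)$ as $m\to\infty$, uniformly in $j$. If $\chi_j<q$ and $y$ is good, then $t_i\ge sq>t_j$ for every other line $\ell_i$ through $y$, so $\phi(y)=t_j>\phi(x_j)$. Therefore, with probability at least $1-1/q-o(1)$,
\begin{equation}\label{eq:good}
r_j\ge\frac{\kappa_j}{n}\ge\frac{m}{2n^2q^n}.
\end{equation}

At most $s/q+1$ indices are first in their blocks, and $s\to\infty$ by (\ref{eq:snake}). Taking expectations, we find a coloring for which (\ref{eq:good}) holds for at least $(1-2/q-o(1))s$ indices. All other factors are at least one, so
\[
\ln K^*\ge\Big(1-\frac2q-o(1)\Big)\,s\ln\frac{m}{2n^2q^n}-\ln m .
\]
Divide by $s\ln m$, let $m\to\infty$, and then let $q\to\infty$.
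\end{proof}

For two players, the staircase $(1,1),(1,2),(2,2),\dots,(m,m)$ and (\ref{eq:s}) give $2m-2\le s\le2m-1$. Hence $K^*(2,m)=m^{(2+o(1))m}$.

\section{Conclusions}
LLL and ML have the same cycles and the same exit and mixing heights in every potential game. Their differences appear in the prefactors and in the dependence on the initial state. At small noise, LLL leaves each non-trivial cycle faster by an explicit factor. At every noise level, its expected hitting times are at most a payoff-independent multiple of those of ML, whereas ML can be slower by an unbounded factor. We determined the order of the logarithm of the best multiple. Our extremal games use long chordless paths and specially chosen targets. We leave open whether a much smaller constant suffices when the target is the set of potential maximizers, or in structured classes such as coverage games.

\end{document}
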